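# A short proof of fast rates for learning with indirect observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class $\mathcal G$ of decision rules, a loss $\ell$, and a sample $(Z_1,Y_1),\dots,(Z_n,Y_n)$ whose inputs have been corrupted by a known operator. Loustau (2012) established a general fast rate for the expected excess risk of regularized empirical risk minimizers in this model, using Bousquet's concentration inequality and Koltchinskii's fixed point method. We give a proof in less than a page that needs neither tool. It uses Jensen's inequality, one first passage argument and the integral of a power function. The bound holds for every $n$ with an explicit constant, and several of the original assumptions turn out to be unnecessary.

## 1. Introduction

The inputs of a learning problem are often recorded by an imperfect instrument, while the rule to be learned concerns the true inputs. Loustau (2012, 2013) models this situation with three ingredients:

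- a pair $(X,Y)\in\mathcal X\times\mathcal Y$ with unknown law $P$, where $X$ has density $f$ with respect to a measure $\nu$;
- a known compact linear operator $A$, which turns $X$ into an input $Z$ with density $Af$;
- an i.i.d. sample $(Z_i,Y_i)_{i\le n}$ with common law $\tilde P$ and empirical measure $\tilde P_n$.

The basic example is additive noise, for which $A$ is a convolution.

Fix a loss $\ell:\mathbb R\times\mathcal Y\to[0,1]$ and a class $\mathcal G$ of functions on $\mathcal X$. Write $\ell(g)$ for the map $(x,y)\mapsto\ell(g(x),y)$. The risk and the excess risk are
$$R_\ell(g)=P\ell(g),\qquad \mathcal E(g)=R_\ell(g)-R_\ell(g^*),$$
where $g^*$ minimizes $R_\ell$ over $\mathcal G$.

For direct observations, the standard route to fast rates goes through the concentration inequality of Talagrand (1996), often in the form due to Bousquet (2002). Koltchinskii (2006) applies it on a geometric sequence of level sets of $\mathcal E$ and solves a fixed point problem. Massart and Nédélec (2006) apply it to a weighted process whose mean is controlled by peeling. See van der Laan (2026) for a recent account of this approach. Offset processes (Liang et al., 2015) give bounds in expectation without concentration, but in terms of a different measure of complexity.

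For indirect observations, the empirical risk has to be regularized, which creates a bias. Loustau and Marteau (2015) studied this problem in discriminant analysis. Theorem 1 of Loustau (2012) is the general result, and its proof follows Koltchinskii's scheme.

Our proof of that theorem rests on two observations.

- A number $x\ge0$ is the length of the interval $[x,2x]$. So the expected excess risk of an estimator $\hat g$ equals $\int_0^\infty\mathbb P(\delta/2\le\mathcal E(\hat g)\le\delta)\,d\delta$, and each level $\delta$ can be treated separately.
- This integral does not require exponential tails. The square of Markov's bound is enough, and it holds because a random walk with small steps must travel a distance $t$ twice in order to get well beyond $2t$.

Both observations have classical origins. The first is a continuous form of peeling. Peeling with Markov's inequality is the method of van der Vaart and Wellner (1996, Theorem 3.2.5), where it gives rates in probability. The second is the first passage argument of Kahane (1968) and Hoffmann-Jørgensen (1974); see also Ledoux and Talagrand (1991, Chapter 6). Lemma 1 below is a variant of their inequality, and we claim no novelty for it.

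The closest work we know concerns least squares with heavy-tailed errors. Han and Wellner (2019, Proposition 2) pass from a modulus of continuity to a rate in expectation through a moment inequality of Giné et al. (2000), which itself relies on Talagrand's inequality. Kuchibhotla and Patra (2022) obtain integrable polynomial tails by peeling with truncation. Our point is that for Loustau's theorem the bare first passage argument suffices, with no variance estimate and no concentration theorem.

Section 2 states the upper bound, and Section 3 applies it to mildly ill-posed problems. Section 4 discusses the complexity and bias assumptions, and Section 5 concludes. The proofs are in Section 6.

## 2. General Upper Bound

Given a regularization kernel $k_\lambda$, such as a deconvolution kernel or a spectral cut-off, set
$$\ell_\lambda(g,(z,y))=\int_{\mathcal X}\ell(g(x),y)\,k_\lambda(z,x)\,\nu(dx),\qquad R^\lambda_\ell(g)=\tilde P\ell_\lambda(g).$$
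The estimator is
$$\hat g_n^\lambda\in\arg\min_{g\in\mathcal G}\tilde P_n\ell_\lambda(g).\tag{2.1}$$
As is implicit in the original statement, the estimator and the suprema below are taken to be measurable. We first recall the three definitions of Loustau (2012).

**Definition 1.** The family $\{\ell_\lambda(g),g\in\mathcal G\}$ is an *LB-class* with respect to a measure $\mu$, with parameters $(c(\lambda),K(\lambda))$, if for all $g,g'\in\mathcal G$:

- **(L$_\mu$)** $\ \|\ell_\lambda(g)-\ell_\lambda(g')\|_{L_2(\tilde P)}\le c(\lambda)\|\ell(g)-\ell(g')\|_{L_2(\mu)}$;
- **(B)** $\ \sup_{z,y}|\ell_\lambda(g,(z,y))|\le K(\lambda)$.

We shall only use (B). The next condition, which goes back to Bartlett and Mendelson (2006), says that a rule with small excess risk has a loss close to that of $g^*$.

**Definition 2.** The class $\{\ell(g)-\ell(g^*),g\in\mathcal G\}$ is *Bernstein* with respect to $\mu$, with parameter $\kappa\ge1$ and constant $\kappa_0>0$, if
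$$\|\ell(g)-\ell(g^*)\|^2_{L_2(\mu)}\le\kappa_0\,\mathcal E(g)^{1/\kappa}\quad\text{for all }g\in\mathcal G.$$

The third condition limits the bias of the regularization.

**Definition 3.** The family $\{\ell_\lambda(g),g\in\mathcal G\}$ has *approximation function* $a(\lambda)$ and *residual constant* $r\in(0,1)$ if
$$\mathcal E(g)-\big(R^\lambda_\ell(g)-R^\lambda_\ell(g^*)\big)\le a(\lambda)+r\,\mathcal E(g)\quad\text{for all }g\in\mathcal G.$$

Complexity is measured by the modulus of continuity
$$\tilde\omega_n(\mathcal G,\delta,\mu)=\mathbb E\sup_{g,g'\in\mathcal G:\ \|\ell(g)-\ell(g')\|_{L_2(\mu)}\le\delta}\big|(\tilde P-\tilde P_n)(\ell_\lambda(g)-\ell_\lambda(g'))\big|.$$

**Theorem 1.** *Let $n\ge1$. Assume (B) and the conditions of Definitions 2 and 3. Assume that, for some $0<\rho<1$ and $C_2,c(\lambda)>0$,*
$$\tilde\omega_n(\mathcal G,\delta,\mu)\le C_2\frac{c(\lambda)}{\sqrt n}\,\delta^{1-\rho}\quad\text{for all }\delta>0.\tag{2.2}$$
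*Put $\varepsilon_n=\big(c(\lambda)/\sqrt n\big)^{\frac{2\kappa}{2\kappa+\rho-1}}$, and assume that, for some $C_1>0$,*
$$a(\lambda)\le C_1\varepsilon_n\quad\text{and}\quad K(\lambda)\le n\varepsilon_n.\tag{2.3}$$
*Then*
$$\mathbb E R_\ell(\hat g_n^\lambda)-R_\ell(g^*)\le C\left(\frac{c(\lambda)}{\sqrt n}\right)^{\frac{2\kappa}{2\kappa+\rho-1}},\qquad C=\frac{4(C_1+4)}{1-r}+\frac{64\,\kappa\,C_2^2\,\kappa_0^{1-\rho}}{(\kappa+\rho-1)(1-r)^2}.$$

The proof is in Section 6.1. We first compare the statement with Theorem 1 of Loustau (2012).

The condition on $K(\lambda)$ there is
$$K(\lambda)\le\frac{c(\lambda)^{\frac{2\kappa}{2\kappa+\rho-1}}\,n^{\frac{\kappa+\rho-1}{2\kappa+\rho-1}}}{1+\log n}=\frac{n\varepsilon_n}{1+\log n},$$
which is stronger than ours. That theorem also requires (L$_\mu$), $\kappa>1$, uniqueness of $g^*$, and $n$ large. Its other hypotheses and its rate are the same as above, so it follows from Theorem 1.

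The original statement does not list the residual constant $r$ among the arguments of $C$. It has to be read with $r$ fixed, as it is in the applications of that paper, where $r=1/(2\kappa)$ or $r=1/\kappa$. Proposition 1 below shows that the dependence on $r$ cannot be removed.

Approximate minimizers are also covered. If $\tilde P_n\ell_\lambda(\hat g)\le\tilde P_n\ell_\lambda(g^*)+\eta$, the same proof applies to $\hat g$ with $a(\lambda)+\eta$ in place of $a(\lambda)$.

## 3. Applications

In mildly ill-posed problems, $c$, $K$ and $a$ behave like powers of a scalar bandwidth $\lambda$. Theorem 1 then gives an explicit rate.

**Corollary 1.** *Let $\gamma,D>0$, $\beta\ge0$ and $d\ge1$. Assume that (B), Definitions 2 and 3, and (2.2) hold with $\kappa,\kappa_0,r,\rho,C_2$ independent of $n$ and $\lambda$, and with*
$$c(\lambda)=\lambda^{-\beta},\qquad K(\lambda)\le D\lambda^{-\beta-d/2},\qquad a(\lambda)\le D\lambda^{\frac{2\kappa\gamma}{2\kappa-1}}.$$
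*Assume also that $(2\kappa-1)(d/2-\beta)<2\gamma(\kappa+\rho-1)$, which is automatic when $\beta\ge d/2$. Set*
$$\Delta=\gamma(2\kappa+\rho-1)+(2\kappa-1)\beta,\qquad\lambda=n^{-\frac{2\kappa-1}{2\Delta}}.$$
*Then, for $n$ large enough, $\ \mathbb E R_\ell(\hat g_n^\lambda)-R_\ell(g^*)\le Cn^{-\kappa\gamma/\Delta}$.*

The orders of $c$, $K$ and $a$ assumed here are those that appear in Section 3 of Loustau (2012), where $\gamma$ is the smoothness of the conditional densities. For deconvolution in $\mathbb R^d$, $\beta$ is the sum of the coordinatewise degrees of ill-posedness. For spectral cut-off at level $N$ with singular values of order $k^{-\beta}$, one takes $d=1$ and $\lambda=1/N$.

## 4. Complexity and bias

The complexity assumption explains why a weak tail bound suffices. Let $\theta=(1-\rho)/(2\kappa)$. By (2.2) and the Bernstein condition, the supremum of the empirical process over $\{\mathcal E\le\delta\}$ has mean at most of order $\varepsilon_n^{1-\theta}\delta^\theta$.

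Markov's inequality then bounds the probability of an excess risk of order $\delta$ by a multiple of $(\varepsilon_n/\delta)^{1-\theta}$. Integrating over $\delta\le1$ gives only the slow rate $\varepsilon_n^{1-\theta}=c(\lambda)/\sqrt n$. But $\theta<1/2$, so the square of this bound is integrable at infinity, and its integral over $\delta\ge\varepsilon_n$ is of order $\varepsilon_n$.

The bias assumption enters the constant through $1-r$. This is unavoidable, even under the original hypotheses.

**Proposition 1.** *Let $\kappa>1$ and $\rho,r\in(0,1)$. There are a model with unique $g^*$ and a sequence $\lambda=\lambda_n$ with the following properties for all large $n$. Definitions 1–3, (2.2) and (2.3) hold with $C_1=C_2=\kappa_0=1$, we have $K(\lambda)\le n\varepsilon_n/(1+\log n)$, and*
$$\mathcal E(\hat g_n^\lambda)=\frac{\varepsilon_n}{2(1-r)}.$$

## 5. Conclusion

The fast rate for indirect observations follows from a bound on the mean of the localized empirical process and a bound on its individual summands. The Lipschitz property remains useful for checking (2.2), but it plays no further part. The proof does not use the integral form of $\ell_\lambda$ either, so it also covers direct observations, with $\ell_\lambda=\ell$ and $a(\lambda)=0$. The theorem concerns the expected excess risk. For sharp exponential deviation bounds, Talagrand's inequality remains the natural tool.

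## 6. Proofs

### 6.1. Proof of Theorem 1

For a real function $u$ on a set $T$, write $\|u\|=\sup_{g\in T}|u(g)|$.

**Lemma 1** (after Kahane and Hoffmann-Jørgensen). *Let $\xi_1,\dots,\xi_n$ be independent random functions on $T$, with $\|\xi_i\|\le b$ and $\mathbb E\xi_i(g)=0$ for all $g\in T$. Let $S_k=\xi_1+\dots+\xi_k$ and $S_0=0$. Then, for all $t>0$,*
$$\mathbb P(\|S_n\|>2t+b)\le\left(\frac{\mathbb E\|S_n\|}{t}\right)^2.$$

*Proof.* Let $B_k$ be the event that $k$ is the first index with $\|S_k\|>t$. These events are disjoint, and $B_k$ depends only on $\xi_1,\dots,\xi_k$. If $\|S_n\|>2t+b$, then some $B_k$ occurs. For that $k$ we have $t<\|S_k\|\le t+b$, and hence $\|S_n-S_k\|>t$. Therefore
$$\begin{aligned}
t^2\,\mathbb P(\|S_n\|>2t+b)&\le\sum_{k=1}^n\mathbb E\big[\mathbf 1_{B_k}\|S_k\|\,\|S_n-S_k\|\big]\\
&=\sum_{k=1}^n\mathbb E\big[\mathbf 1_{B_k}\|S_k\|\big]\;\mathbb E\|S_n-S_k\|\\
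&\le\sum_{k=1}^n\mathbb E\big[\mathbf 1_{B_k}\|S_n\|\big]\;\mathbb E\|S_n\|\ \le\ (\mathbb E\|S_n\|)^2.
\end{aligned}$$
The second line is independence. The third is Jensen's inequality, applied to $S_k=\mathbb E[S_n\mid\xi_1,\dots,\xi_k]$ and to $S_n-S_k=\mathbb E[S_n\mid\xi_{k+1},\dots,\xi_n]$. ∎

*Proof of Theorem 1.* Write $\hat g=\hat g_n^\lambda$, $\hat{\mathcal E}=\mathcal E(\hat g)$, $\varepsilon=\varepsilon_n$ and $s=1-r$. Let $\theta=\frac{1-\rho}{2\kappa}<\frac12$, so that $c(\lambda)/\sqrt n=\varepsilon^{1-\theta}$. Set
$$h_g=\ell_\lambda(g)-\ell_\lambda(g^*),\qquad W(\delta)=\sup_{g:\ \mathcal E(g)\le\delta}\big|(\tilde P-\tilde P_n)h_g\big|.$$
By Definition 2 and (2.2), with $C_3=C_2\kappa_0^{(1-\rho)/2}$,
$$\mathbb EW(\delta)\le\tilde\omega_n\big(\mathcal G,\sqrt{\kappa_0}\,\delta^{1/(2\kappa)},\mu\big)\le C_3\,\varepsilon^{1-\theta}\delta^\theta.\tag{6.1}$$
By Definition 3, (2.3) and the inequality $\tilde P_nh_{\hat g}\le0$,
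$$s\,\hat{\mathcal E}\le a(\lambda)+\tilde Ph_{\hat g}\le C_1\varepsilon+(\tilde P-\tilde P_n)h_{\hat g}.\tag{6.2}$$

Fix $\delta>\delta_0:=4(C_1+4)\varepsilon/s$. On the event $\{\delta/2\le\hat{\mathcal E}\le\delta\}$, (6.2) gives
$$W(\delta)\ge\frac{s\delta}2-C_1\varepsilon>\frac{s\delta}4+4\varepsilon.$$
Apply Lemma 1 on $T=\{g:\mathcal E(g)\le\delta\}$ to $\xi_i(g)=\big(\tilde Ph_g-h_g(Z_i,Y_i)\big)/n$, with $t=s\delta/8$ and $b=4\varepsilon$. Here $\|S_n\|=W(\delta)$, and $\|\xi_i\|\le4K(\lambda)/n\le4\varepsilon$ by (B) and (2.3). With (6.1), we get
$$\mathbb P\big(\delta/2\le\hat{\mathcal E}\le\delta\big)\le\left(\frac{8\,\mathbb EW(\delta)}{s\delta}\right)^2\le\frac{64C_3^2}{s^2}\Big(\frac\varepsilon\delta\Big)^{2-2\theta}.$$

The set of $\delta$ for which $\delta/2\le\hat{\mathcal E}\le\delta$ is an interval of length $\hat{\mathcal E}$. By Tonelli's theorem, and since $\delta_0\ge\varepsilon$,
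$$\mathbb E\hat{\mathcal E}=\int_0^\infty\mathbb P\big(\delta/2\le\hat{\mathcal E}\le\delta\big)\,d\delta\le\delta_0+\frac{64C_3^2}{s^2}\int_\varepsilon^\infty\Big(\frac\varepsilon\delta\Big)^{2-2\theta}d\delta=\delta_0+\frac{64C_3^2\,\varepsilon}{s^2(1-2\theta)}.$$
As $1-2\theta=(\kappa+\rho-1)/\kappa$, the right-hand side equals $C\varepsilon$. ∎

### 6.2. Proof of Corollary 1

The choice of $\lambda$ gives $c(\lambda)/\sqrt n=n^{-\gamma(2\kappa+\rho-1)/(2\Delta)}$. Hence $\varepsilon_n=n^{-\kappa\gamma/\Delta}$ and $a(\lambda)\le D\varepsilon_n$. Moreover,
$$\frac{K(\lambda)}{n\varepsilon_n}\le D\,n^{\frac{(2\kappa-1)(d/2-\beta)-2\gamma(\kappa+\rho-1)}{2\Delta}}\longrightarrow0.$$
So (2.3) holds with $C_1=D$ for large $n$, and Theorem 1 applies. ∎

### 6.3. Proof of Proposition 1

Let $X$ and $Z$ be uniform on $[0,1]$ and independent of $Y$. Let $\nu$ be Lebesgue measure, $Af=(\int f\,d\nu)\mathbf 1_{[0,1]}$ and $\mu=P$. Take $\ell(u,y)=\min(|u|,1)$ and $\mathcal G=\{g_t=\mathbf 1_{[0,t)}:0\le t\le1\}$. Then
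$$R_\ell(g_t)=t,\qquad\|\ell(g_t)-\ell(g_{t'})\|_{L_2(\mu)}^2=|t-t'|.$$
Thus $g^*=g_0$ is unique, and Definition 2 holds with $\kappa_0=1$.

For $0<\lambda\le1$, let $k_\lambda(z,x)=-(1-r)$ if $x<\lambda$, and $k_\lambda(z,x)=1$ otherwise. Then
$$\ell_\lambda(g_t,(z,y))=t-(2-r)\min(t,\lambda).$$
This does not depend on $(z,y)$, so $\tilde\omega_n=0$. Its unique minimum is at $t=\lambda$, so $\mathcal E(\hat g_n^\lambda)=\lambda$. Since $|k_\lambda|\le1$, Definition 1 holds with $c(\lambda)=K(\lambda)=1$. Definition 3 holds with $a(\lambda)=2(1-r)\lambda$, because
$$(2-r)\min(t,\lambda)\le2(1-r)\lambda+rt.$$

Here $\varepsilon_n=n^{-\kappa/(2\kappa+\rho-1)}$. Choose $\lambda=\varepsilon_n/(2(1-r))$, so that $a(\lambda)=\varepsilon_n$. For large $n$ we have $\lambda\le1$ and $K(\lambda)=1\le n\varepsilon_n/(1+\log n)$, as required. ∎
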